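\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\QR}{QR}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Consistency Proof for Localized Sparse Principal
Component Analysis in the Frequency Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
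\maketitle

\begin{abstract}
Localized sparse principal component analysis (LSPCA) estimates the principal
subspaces of a high-dimensional spectral density one frequency at a time.
We give a short proof of the consistency theorem of Namdari, Manatunga,
Ferrarelli and Krafty for this method. A single contraction inequality controls
the iterations at each frequency and the passage to the next. The proof uses no
covering argument and no eigenvectors of restricted sample matrices, and it
improves the stochastic error from $M\sqrt{s^*\log(p)/n}$ to
$\sqrt{Ms^*\log(np)/n}$. The theorem is false as originally printed, so we
prove it with three corrections. They concern the initialization rate, the
growth of the dimension, and one QR factorization. Each is supported by a
counterexample.
\end{abstract}

\section{Introduction}

Principal component analysis in the frequency domain \citep{brillinger}
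summarizes a stationary $p$-dimensional series by the leading $d$-dimensional
eigenspaces of its spectral density matrices. When $p$ is large, these spaces
can be estimated only under further structure, such as being supported on
$s^*$ coordinates.

For a single covariance matrix, \citet{vu} proposed a convex relaxation of
sparse subspace estimation, while \citet{ma} and \citet{yuan} studied power
iterations with sparsification. \citet{wang} joined the two approaches. They
solve the relaxation approximately by the alternating direction method of
multipliers (ADMM) and refine the result by sparse orthogonal iteration pursuit
(SOAP). \citet{lu} carried this scheme to spectral matrices. The LSPCA method of
\citet{nmfk}, henceforth NMFK, runs ADMM once and then moves through the
frequencies, shrinking each estimate toward its predecessor.

The main result of NMFK, their Theorem~2, bounds the error of the initial
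estimate in Part~(I) and of all final estimates in Part~(II). Their argument is
the only one we know. It bounds a sparse operator norm by a covering argument,
proves a perturbation bound for eigenvectors of restricted sample matrices, and
studies orthogonal iteration toward those eigenvectors. For the remaining steps
it refers to the proofs of Lemmas~5.5 and~5.6 and Theorems~4.2 and~4.3 of
\citet{wang}.

The contribution of this paper is a direct proof. Let $Q$ and $\Lambda$ hold the
leading population eigenvectors and eigenvalues. If SOAP multiplies an iterate
$U$ by a matrix $A$, we describe the column space of $AU$ by the basis
\[
 Y=A\,UU^\dagger Q\,\Lambda^{-1}.
\]
The ordinary distance $\|Y-Q\|_F$ bounds the subspace error, and multiplication,
smoothing and truncation can all be handled in this distance by the triangle
inequality. To first order the noise acts only on the nonrandom matrix $Q$, so
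scalar concentration suffices. Apart from textbook facts, we use only
Davydov's covariance inequality and the Bernstein inequality of \citet{mpr},
which NMFK also use.

Several ingredients are known. Contraction followed by thresholding is the
standard pattern for iterative hard thresholding \citep{blumensath,shen}, and
the comparison of kept and discarded coordinates is also used by \citet{yuan}.
Our ADMM analysis condenses the route of \citet{wang}, which combines the
curvature inequality of \citet{vu} with a telescoping argument as in \citet{he}.
Our count of mixed moments is a variant of the method in \citet{doukhan}.
\citet{kumar} also analyze a truncated power method through scalar
concentration, using fresh samples at each step.

The printed theorem cannot be proved unchanged. Section~\ref{sec:procedure}
recalls the algorithm, and Section~\ref{sec:theory} states the corrected theorem
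and lists the differences. Section~\ref{sec:discussion} describes the cases left
open. Proofs are in Appendix~\ref{app:proofs} and counterexamples in
Appendix~\ref{app:examples}.

\subsection*{Notation}
We write $A^\dagger$ for the conjugate transpose, $\|A\|$ for the operator norm,
$\ip AB=\Re\tr(A^\dagger B)$ and $\|A\|_F^2=\ip AA$. The norm
$\|A\|_1=\sum_{j,k}(|\Re A_{jk}|+|\Im A_{jk}|)$ has dual norm
$\|A\|_\infty\le\max_{j,k}|A_{jk}|$. The matrix $A_\cI$ is $A$ with the rows
outside $\cI$ set to zero. A matrix is $s$-sparse if it has at most $s$ nonzero
rows. The projector onto the column space of $U$ is $P_U$, and
$P^\perp=\mathbb I-P$.

\section{Estimation Procedure}\label{sec:procedure}

Let $X(t)\in\mathbb R^p$ be centered and weakly stationary, with autocovariances
$\Gamma(h)$ and spectral density
$f(\omega)=\sum_h\Gamma(h)e^{-2\pi i\omega h}$. Fix $1\le d<p$ and put
$\omega_\ell=\ell/n$ for $1\le\ell\le n/2$. The input to LSPCA is the periodogram
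truncated at lag $M\ge1$,
\[
 f_n(\omega)=\frac1n\sum_{\substack{1\le j,k\le n\\ |j-k|\le M}}
 X(j)X(k)^\dagger e^{-2\pi i\omega(j-k)} .
\]

\subsection{The Initial Estimate}
Let $F=f_n(\omega_1)$ and
$\cA=\{H=H^\dagger:0\preceq H\preceq\mathbb I,\ \tr H=d\}$.
Starting from $\Phi^0=G^0=0$, ADMM computes
\begin{equation}\label{eq:admm}
\begin{aligned}
 \Pi^{k+1}&=\argmin_{H\in\cA}\ \ip{G^k-F}{H}+\tfrac\beta2\|H-\Phi^k\|_F^2,\\
 \Phi^{k+1}&=\argmin_{\Phi}\ \varrho\|\Phi\|_1-\ip{G^k}{\Phi}
             +\tfrac\beta2\|\Pi^{k+1}-\Phi\|_F^2,\\
 G^{k+1}&=G^k+\beta(\Pi^{k+1}-\Phi^{k+1}).
\end{aligned}
\end{equation}
The estimate $\cU^{(t)}$ is spanned by $d$ leading eigenvectors of
$\bar\Pi^t=t^{-1}\sum_{k=1}^t\Pi^k$.

NMFK run ADMM on the real $2p\times2p$ representation of $F$, which gives the
same iteration. Indeed, each real subproblem is strictly convex and invariant
under conjugation by the matrix representing $i$. Its solution therefore
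represents a complex matrix, and on such matrices its objective is twice that
in \eqref{eq:admm}.

\subsection{The LSPCA Algorithm}
Write $\QR(\cdot)$ for the orthonormal factor of a thin QR factorization. To
\emph{truncate} $V$ is to form $\QR(V_\cJ)$, where $\cJ$ indexes the $\hat s$ rows
of $V$ of largest Euclidean norm, or all rows if $\hat s\ge p$. A \emph{SOAP step}
with matrix $A$ replaces $U$ by the truncation of
\begin{equation}\label{eq:V}
 V=\QR(AU).
\end{equation}
LSPCA truncates an orthonormal basis of $\cU^{(T)}$ and takes $\tilde T-1$ steps
with $A=f_n(\omega_1)$, which gives $\hat U_1$. For $\ell\ge2$ it obtains
$\hat U_\ell$ from $\hat U_{\ell-1}$ by $\tilde T-1$ steps with
\[
 A=(1-\theta)f_n(\omega_\ell)+\theta Pf_n(\omega_\ell)P,
 \qquad P=P_{\hat U_{\ell-1}},
\]
where $\theta\in[0,1)$ is fixed. The final selection of frequencies does not
change these estimates and plays no part in the theorem.

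\section{Theoretical Analysis}\label{sec:theory}

We first collect the quantities that enter the bounds.
\begin{itemize}
\item \textbf{Subspaces.} The eigenvalues of $f(\omega)$ are
$\lambda_1(\omega)\ge\dots\ge\lambda_p(\omega)$. The leading $d$-dimensional
eigenspace at $\omega_\ell$ is $\cU_\ell^*$, and $\hat\cU_\ell$ is the column space
of $\hat U_\ell$. The distance $\D$ between two subspaces is the Frobenius distance
between their projectors.
\item \textbf{Eigengaps.} Put
$g_\ell=\lambda_d(\omega_\ell)-\lambda_{d+1}(\omega_\ell)$ and
$g=\min_\ell g_\ell$. As in NMFK,
\[
 \gamma=\sup_\omega\frac{3\lambda_{d+1}(\omega)+\lambda_d(\omega)}
                        {\lambda_{d+1}(\omega)+3\lambda_d(\omega)},\qquad
 R=\min\Big\{\sqrt{d\gamma(1-\gamma^{1/2})/2},\ \sqrt{2\gamma}/4\Big\}.
\]
\item \textbf{Bias and noise.} Put $b=K(e^{-c_0M}+1/n)$ and
$\varepsilon=K\sqrt{M\log(np)/n}$. Here $c_0=c_1/2$, and $K\ge1$ depends only on
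the constants $c_1,c_2,\gamma_2$ below. It is fixed in Lemma~\ref{lem:conc}.
\end{itemize}

\subsection{Model Assumptions}

\begin{assumption}\label{as:gap}
For every $\omega$, $\lambda_d(\omega)-\lambda_{d+1}(\omega)\ge\delta>0$, and the
leading $d$-dimensional eigenspace of $f(\omega)$ has an $s^*$-sparse basis.
\end{assumption}
\begin{assumption}\label{as:mix}
The strong mixing coefficients satisfy $\alpha(h)\le e^{-c_1h}$ for $h\ge1$,
where $c_1>0$.
\end{assumption}
\begin{assumption}\label{as:tail}
There are $c_2,\gamma_2>0$ with
$\Prob(|v^\dagger X(t)|\ge x)\le2\exp(-c_2x^{\gamma_2})$ for all $t$, all $x\ge0$
and all unit vectors $v\in\mathbb C^p$.
\end{assumption}

These follow from the assumptions of NMFK, whose mixing rate is
$\exp(-c_1h^{\gamma_1})$ with $\gamma_1\ge1$. We do not need their assumption
that the support is the same at all frequencies.

\subsection{Rate of Convergence}

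\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:gap}--\ref{as:tail} hold, and suppose that
\begin{equation}\label{eq:growth}
 n\ge M\{\log(np)\}^{10+4/\gamma_2}.
\end{equation}
Take $\varrho=C_0\lambda_1(\omega_1)\sqrt{M\log(p)/n}$ with $C_0\ge K/\delta$,
and $\beta=\sqrt2\,p\varrho/\sqrt d$. With probability at least $1-12/p$, the
following statements hold.
\begin{itemize}
\item[(I)] For every $t\ge1$,
$\D(\cU^{(t)},\cU_1^*)\le\zeta_1+M^{-1/4}\zeta_2/\sqrt t$, where
\[
 \zeta_1=\frac{12(s^*\varrho+\sqrt d\,b)}{g_1},\qquad
 \zeta_2=5\sqrt{\frac{C_0M\lambda_1(\omega_1)}{g_1}}
         \Big(\frac{dp^2\log p}{n}\Big)^{1/4}.
\]
\item[(II)] Suppose that at least one of the following holds:
\begin{itemize}
\item[(a)] $d=1$;
\item[(b)] $p\hat sM\log(np)\le n$;
\item[(c)] the factorization in \eqref{eq:V} is omitted, so that $V=AU$.
\end{itemize}
There are constants $C_*\ge1$ and $c_*>0$, depending only on
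$c_1,c_2,\gamma_2,\delta,\theta,C_0$, with this property. If
\begin{equation}\label{eq:small}
 C_*s^*\le\hat s\le\frac{c_*}{\varepsilon},\qquad
 \xi_0:=\frac{\sqrt d\,(b+\sqrt{\hat s}\,\varepsilon)}{(1-\theta)g}\le\xi\le c_*,
\end{equation}
and if $T\ge\zeta_2^2$ and $\tilde T\ge4\log(R/\xi)/\log(1/\gamma)$, then
\[
 \D(\hat\cU_\ell,\cU_\ell^*)\le12\,\xi\qquad\text{for all }1\le\ell\le n/2 .
\]
\end{itemize}
\end{theorem}

NMFK express Part~(II) through $r_n=e^{-c_0M}\vee M\sqrt{s^*\log(p)/n}$ and the
quantity they call $\Delta(2\hat s)$,
\[
 \Delta=\max_\ell
 \frac{\sqrt{2d}\,\big[r_n+2\theta\lambda_1(\omega_{\ell+1})
       \{\D(\cU_\ell^*,\cU_{\ell+1}^*)+\alpha_n\}\big]}
      {\frac12\{\lambda_d(\omega_{\ell+1})-(1-\theta)\lambda_{d+1}(\omega_{\ell+1})\}
       -2\theta\lambda_1(\omega_{\ell+1})\alpha_n},
\]
where $\alpha_n$ is a constant multiple of $\sqrt{2d}\,r_n/g$. Their inequality
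follows from ours.

\begin{corollary}\label{cor:nmfk}
In the setting of Theorem~\ref{thm:main}, assume (a), (b) or (c). Fix $d$,
$\theta$, $C_0$ and the constants in the assumptions, and let $r_n\to0$ and
$s^*\varepsilon\to0$. For a fixed integer $C\ge C_*$, take
\[
 \hat s=C\max\Big\{\Big\lceil\frac{4d}{(\gamma^{-1/2}-1)^2}\Big\rceil,1\Big\}s^*,
 \qquad T\ge\frac{\zeta_2^2}{(R-\zeta_1)^2},\qquad
 \tilde T\ge\frac{4\log(R/\Delta)}{\log(1/\gamma)} .
\]
There is a constant $C'''$ such that, for large $n$ and with probability at least
$1-12/p$,
\[
 \max_\ell\D(\hat\cU_\ell,\cU_\ell^*)\le
 C'''\frac{\gamma^{1/2}}{1-\gamma^{1/4}}\,\Delta .
\]
\end{corollary}

\subsection{Relation to the Printed Theorem}

We have made three corrections. Appendix~\ref{app:examples} shows that the
printed statement fails on each count.
\begin{enumerate}
\item NMFK have no factor $\sqrt M$ in $\varrho$ or in $\zeta_1$. They also omit
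from $\zeta_1$ the bias $b$, which is negligible once $M\ge\log(n)/(2c_0)$. Their
optimization error is $\zeta_2/\sqrt t$, and ours is smaller by a factor
$M^{1/4}$.
\item Their stated sample size is linear in $\log p$, which is too small for the
tails they allow. We use \eqref{eq:growth}. For large $n$ it admits every
$M\le\sqrt n$ and every $p\le\exp(n^c)$, where $c>0$ depends on $\gamma_2$.
\item For $d\ge2$ and large $p$, the algorithm as printed can be inconsistent.
Their proof treats \eqref{eq:V} as a factorization of a few rows of $AU$, whereas
the algorithm factorizes all $p$ rows. Cases (a) and (b) concern the printed
algorithm. Case (c) repairs it by truncating before orthonormalizing, the order
used by \citet{ma} and \citet{liu}.
\end{enumerate}

We have also fixed the meaning of some loosely specified conditions. We read
the unspecified integer $C$ in $\hat s$ as sufficiently large given $\theta$ and
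the model constants. The proof in NMFK takes $n$ large enough that the bounds in
both parts are small, which is more than their printed $n_{\min}$ ensures. The
upper bounds in \eqref{eq:small} express this for the corrected rates. Their
formula for $T_{\min}$ interchanges $\zeta_1$ and $\zeta_2$, and we use the order
that brings their bound (I) below $R$. Their $\tilde T_{\min}$ contains an
undefined $\xi$, which we take to be the target accuracy.

\section{Discussion}\label{sec:discussion}

The proof shows why errors do not accumulate over the $n/2$ frequencies. To first
order, a step multiplies the current error by at most
$(1-\theta)\lambda_{d+1}/\lambda_d$ and adds $\theta$ times the error inherited
from the previous frequency. These weights sum to less than one.

We do not claim that the second and third corrections are the weakest possible.
The tail estimate in the appendix of NMFK is informative only when
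$n\gtrsim(s^*\log p)^{2/\gamma_1+4/\gamma_2-1}$. Condition \eqref{eq:growth} has no
$s^*$, but it has a factor $M$ and a larger exponent, so it leaves out part of
that range when $\log p$ is a power of $n$. For the printed algorithm with
$d\ge2$, we prove consistency under (b) and exhibit failure at $p=n^6$. We have
not located the threshold between them.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of the Main Results}

Let $Q_\ell$ be a $p\times d$ matrix of orthonormal leading eigenvectors of
$f(\omega_\ell)$. Write
\[
 f_n(\omega_\ell)=f(\omega_\ell)+B_\ell+N_\ell,\qquad
 N_\ell=f_n(\omega_\ell)-\E f_n(\omega_\ell).
\]
Lemma~\ref{lem:conc} in Section~\ref{sec:prelim} gives $\|f\|\le K$ and
$\|B_\ell\|\le b$. By the same lemma with $z=p$ and $z=np$, and a union bound,
with probability at least $1-12/p$,
\begin{equation}\label{eq:event}
 \|N_1\|_\infty\le\varrho,\quad\text{and all entries of all $N_\ell$ and
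 $N_\ell Q_\ell$ have modulus at most $\varepsilon$.}
\end{equation}
The rest of the proof is deterministic on this event.

\subsubsection{Proof of Theorem~\ref{thm:main}, Part (I)}

Part (I) is the following lemma applied at $\omega_1$.

\begin{lemma}\label{lem:admm}
Let $F=f+B+N$ be a sum of Hermitian matrices with $\|B\|\le b$ and
$\|N\|_\infty\le\varrho$. Suppose that $\lambda_d(f)-\lambda_{d+1}(f)\ge g>0$ and
that the leading rank-$d$ eigenprojector $\Pi$ of $f$ is $s^*$-sparse. With
$\beta=\sqrt2\,p\varrho/\sqrt d$, the iteration \eqref{eq:admm} satisfies
\[
 \D(\cU^{(t)},\operatorname{range}\Pi)\le
 \frac{12(s^*\varrho+\sqrt d\,b)}{g}+5\Big(\frac{p\varrho\sqrt d}{gt}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We begin with two inequalities that hold for every $H\in\cA$:
\begin{equation}\label{eq:curv}
 \tfrac g2\|H-\Pi\|_F^2\le\ip{f}{\Pi-H},\qquad
 |\ip{B}{H-\Pi}|\le2\sqrt d\,\|B\|\,\|H-\Pi\|_F .
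\end{equation}
For the first, put $w=\ip{\Pi}{\mathbb I-H}=\ip{\Pi^\perp}{H}$. Then
$\|H-\Pi\|_F^2\le2w$ and
$\ip f{\Pi-H}=\ip{f\Pi}{\mathbb I-H}-\ip{f\Pi^\perp}{H}\ge gw$. For the second,
$H-\Pi$ has trace zero and at most $d$ negative eigenvalues, so its trace norm is
at most $2\sqrt d\,\|H-\Pi\|_F$.

Fix $G$ with $\|G\|_\infty\le\varrho$. Put $Z=\Pi+G/\beta$ and
$Z^k=\Phi^k+G^k/\beta$, so that $Z^{k+1}=\Pi^{k+1}+G^k/\beta$ and
$D:=Z^{k+1}-Z^k=\Pi^{k+1}-\Phi^k$. Optimality of $\Pi^{k+1}$ gives
\[
 \ip F{\Pi-\Pi^{k+1}}\le\ip{G^k+\beta D}{\Pi-\Pi^{k+1}} .
\]
Optimality of $\Phi^k$ makes $G^k$ a subgradient of $\varrho\|\cdot\|_1$ at
$\Phi^k$, and this is also true for $k=0$. Thus
$\ip{G^k}{\Pi}\le\varrho\|\Pi\|_1$ and $\ip{G-G^k}{\Phi^k}\le0$. These three
inequalities yield
\begin{align*}
 \ip F{\Pi-\Pi^{k+1}}+\ip G{\Pi^{k+1}}-\varrho\|\Pi\|_1
 &\le\ip{G-G^k}{D}+\beta\ip D{\Pi-\Pi^{k+1}}\\
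 &=\beta\ip D{Z-Z^{k+1}}\\
 &\le\tfrac\beta2\big(\|Z-Z^k\|_F^2-\|Z-Z^{k+1}\|_F^2\big).
\end{align*}
Average over $0\le k<t$, and choose $G$ with
$\ip G{\bar\Pi^t}=\varrho\|\bar\Pi^t\|_1$. Since $Z^0=0$ and
$\|Z\|_F\le2\sqrt d$,
\begin{equation}\label{eq:gap}
 \ip F{\Pi-\bar\Pi^t}+\varrho\|\bar\Pi^t\|_1-\varrho\|\Pi\|_1\le2\beta d/t .
\end{equation}

Let $x=\|\bar\Pi^t-\Pi\|_F$. In
$\ip N{\bar\Pi^t-\Pi}+\varrho\|\Pi\|_1-\varrho\|\bar\Pi^t\|_1$, the positions where
$\Pi$ vanishes contribute at most zero. There are at most $(s^*)^2$ other
positions, and they contribute at most $2\sqrt2\,s^*\varrho x$. Hence
\eqref{eq:curv} and \eqref{eq:gap} give
\[
 \tfrac g2x^2\le(2\sqrt2\,s^*\varrho+2\sqrt d\,b)x+2\beta d/t,
\]
so $x\le6(s^*\varrho+\sqrt d\,b)/g+2\sqrt{\beta d/(gt)}$. The projector onto
$\cU^{(t)}$ is a nearest rank-$d$ projector to $\bar\Pi^t$, so it lies within
$2x$ of $\Pi$.
\end{proof}

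\subsubsection{Proof of Theorem~\ref{thm:main}, Part (II)}

Fix a frequency and drop the index $\ell$. Write $fQ=Q\Lambda$ and
$\Pi=QQ^\dagger$, and let $\cS$ index the nonzero rows of $Q$. For a $p\times d$
matrix $Y$ of rank $d$, define
\begin{equation}\label{eq:err}
 \err(Y):=\frac{\|P_Y-\Pi\|_F}{\sqrt2}=\|P_Y^\perp Q\|_F
 =\|P_Y^\perp(Q-Y)\|_F\le\|Y-Q\|_F .
\end{equation}
The rank condition is automatic if $\|Y-Q\|_F<1$.

\begin{lemma}\label{lem:trunc}
Let $V=YW$, where $W$ is invertible with condition number at most $\kappa$. Let
$\cJ$ index the rows kept when $V$ is truncated, where $\hat s\ge s^*$. Then
$V_\cJ$ and $Y_\cJ$ have the same column space, and
\[
 \|Y_\cJ-Q\|_F\le\big(1+\kappa\sqrt{s^*/\hat s}\,\big)\|Y_{\cJ\cup\cS}-Q\|_F .
\]
\end{lemma}

\begin{proof}
The first claim holds because $V_\cJ=Y_\cJ W$. For the second we may assume
$\cS\not\subseteq\cJ$. No row of $V$ in $\cS\setminus\cJ$ is longer than a row in
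$\cJ\setminus\cS$, and $|\cS\setminus\cJ|/|\cJ\setminus\cS|\le s^*/\hat s$.
Therefore
$\|Y_{\cS\setminus\cJ}\|_F\le\kappa\sqrt{s^*/\hat s}\,\|Y_{\cJ\setminus\cS}\|_F$.
The last norm is at most $\|Y_{\cJ\cup\cS}-Q\|_F$, since $Q$ vanishes off $\cS$.
Now use $Y_\cJ=Y_{\cJ\cup\cS}-Y_{\cS\setminus\cJ}$.
\end{proof}

Let $\vartheta$ be the smoothing weight in use, so $\vartheta=0$ at $\omega_1$ and
$\vartheta=\theta$ afterwards. Put
\[
 \mu=(1-\vartheta)(1-\lambda_{d+1}/\lambda_d)\ge(1-\theta)\delta/K .
\]
Since $1/3\le\gamma\le1-\delta/(2K)$, the radius $R<1/2$ is also bounded below by a
positive constant. In what follows, $C$ depends only on $K$, $\delta$ and $C_0$.

\begin{lemma}\label{lem:step}
There is a constant $\tau_0\in(0,R]$ such that the following holds under the
hypotheses of Part (II), for $C_*$ large and $c_*$ small. Let
$8\xi\le\tau\le\tau_0$, and let $U,U_0$ be orthonormal and $\hat s$-sparse with
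$\err(U),\err(U_0)\le\tau$. Put $P=P_{U_0}$. One SOAP step from $U$ with
$A=(1-\vartheta)f_n+\vartheta Pf_nP$ returns $U'$ with
$\err(U')\le(1-\mu/4)\tau$.
\end{lemma}

\begin{proof}
Put $Z=P_UQ$, $H=Q-Z$, $E=f_n-f$ and $Y=AZ\Lambda^{-1}$. Then
\begin{equation}\label{eq:split}
\begin{aligned}
 Y-Q={}&(1-\vartheta)(fZ-Q\Lambda)\Lambda^{-1}-\vartheta P^\perp Q
        +\vartheta(PfPZ-PQ\Lambda)\Lambda^{-1}\\
      &+\{(1-\vartheta)EZ+\vartheta PEPZ\}\Lambda^{-1}.
\end{aligned}
\end{equation}

\emph{Signal.} Both $H$ and $P^\perp Q$ have Frobenius norm at most $\tau$. Since
$P_UH=0$, the matrices $\Pi H=(\Pi-P_U)H$ and $PH=(P-P_U)H$ have Frobenius norm at
most $C\tau^2$. Since $\Pi f\Pi^\perp=0$, we have $\|PfP^\perp\|\le C\tau$. Thus
\begin{align*}
 \|fZ-Q\Lambda\|_F&=\|f\Pi^\perp H+f\Pi H\|_F\le\lambda_{d+1}\tau+C\tau^2,\\
 \|PfPZ-PQ\Lambda\|_F&=\|Pf(PH)+(PfP^\perp)(P^\perp Q)\|_F\le C\tau^2 .
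\end{align*}

\emph{Noise.} Let $Z'$ be $Z$ or $PZ$. Then $Z'-Q$ is $2\hat s$-sparse, with
Frobenius norm at most $2\tau$. Write $EZ'=EQ+E(Z'-Q)$. For any set $\cI$ of at
most $2\hat s$ rows, \eqref{eq:event} gives
\[
 \|(EZ')_\cI\|_F\le\sqrt d\,(b+\sqrt{2\hat s}\,\varepsilon)
                 +2\tau(b+2\hat s\varepsilon)
 \le\tfrac14\mu\lambda_d\tau+Cc_*\tau .
\]
The last step uses $\xi_0\le\tau/8$, $(1-\theta)g\le\mu\lambda_d$, $b\le Kc_*$ and
$\hat s\varepsilon\le c_*$. The same bound holds for $\|PEPZ\|_F$, because $P$ acts
on at most $\hat s$ rows.

Now $(1-\vartheta)\lambda_{d+1}/\lambda_d+\vartheta=1-\mu$. For $\tau_0$ and $c_*$
small, \eqref{eq:split} therefore gives
\begin{equation}\label{eq:contract}
 \|Y_\cI-Q\|_F\le\{1-\mu+\mu/4+C(\tau_0+c_*)\}\tau\le(1-\mu/2)\tau
\end{equation}
whenever $\cS\subseteq\cI$ and $|\cI|\le2\hat s$.

\emph{Truncation.} Taking $\cI=\cS$ shows that the singular values of
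$Y=AU(U^\dagger Q)\Lambda^{-1}$ are at least $1/2$. So $AU$ has rank $d$, and
$V=YW$ for an invertible $W$. The condition number of $W$ is at most $C$ in each
of the three cases.
\begin{itemize}
\item[(a)] Here $W$ is a scalar.
\item[(b)] Here $V$ is orthonormal, so $W$ and $Y$ have the same condition number.
Moreover $\|Y\|\le(K+b+\sqrt{p\hat s}\,\varepsilon)/\delta\le C$ by
\eqref{eq:event}.
\item[(c)] Here $W^{-1}=U^\dagger Q\Lambda^{-1}$, and the singular values of
$U^\dagger Q$ lie in $[\sqrt{1-\tau^2},1]$.
\end{itemize}
For $C_*$ large, Lemma~\ref{lem:trunc}, \eqref{eq:err} and \eqref{eq:contract} give
$\err(U')\le(1+\mu/4)(1-\mu/2)\tau\le(1-\mu/4)\tau$.
\end{proof}

\begin{proof}[Proof of Part (II)]
Keep $\tau_0$ fixed and decrease $c_*$ as needed. We show by induction that
$\err(\hat U_\ell)\le8\xi$ at $\omega_\ell$. This suffices, since $8\sqrt2<12$.

\emph{The first frequency.} Let $V$ be an orthonormal basis of $\cU^{(T)}$. By
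Part~(I), $\err(V)\le\zeta_1+M^{-1/4}$. This is at most $\tau_0/3$, because
\eqref{eq:small} implies $\zeta_1\le Cc_*$ and $e^{-c_0M}\le c_*$.
Lemma~\ref{lem:trunc}, with $Y=VV^\dagger Q$ and $\kappa=2$, shows that the
truncation of $V$ has error at most $\tau_0$.

By convexity, $(1-\mu/4)^5\le1-3\mu/4$ for $0\le\mu\le1$. At $\omega_1$ this gives
$(1-\mu/4)^4\le(4-3\mu)/(4-\mu)\le\gamma$. Applying Lemma~\ref{lem:step} with
$U_0=U$ repeatedly, the error after $k$ steps is at most
$\max\{8\xi,\gamma^{k/4}\tau_0\}$. For $k=\tilde T-1$ this equals $8\xi$, since
$\gamma^{\tilde T/4}R\le\xi$ and $\gamma\ge1/3$.

\emph{The next frequency.} Let $\Pi_\ell=Q_\ell Q_\ell^\dagger$. Since
$\Pi_{\ell+1}$ maximizes $\ip{f(\omega_{\ell+1})}{\cdot}$ on $\cA$,
\eqref{eq:curv} and Lemma~\ref{lem:conc} give
\[
 \tfrac g2\|\Pi_\ell-\Pi_{\ell+1}\|_F^2
 \le\ip{f(\omega_\ell)-f(\omega_{\ell+1})}{\Pi_\ell-\Pi_{\ell+1}}
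 \le\frac{2\sqrt d\,K}{n}\|\Pi_\ell-\Pi_{\ell+1}\|_F .
\]
As $K/\sqrt n\le\varepsilon\le c_*$, it follows that
\begin{equation}\label{eq:drift}
 \D(\cU_\ell^*,\cU_{\ell+1}^*)\le\frac{4\sqrt d\,K}{ng}
 \le\frac{4\xi}{\sqrt n}\le4c_*\xi .
\end{equation}
Measured at $\omega_{\ell+1}$, the error of $\hat U_\ell$ is thus at most
$\tau=8(1+c_*)\xi\le\tau_0$. By Lemma~\ref{lem:step} with $U_0=\hat U_\ell$, every
step at $\omega_{\ell+1}$ returns an error of at most $(1-\mu/4)\tau\le8\xi$. At
least one step is taken, since $\xi\le c_*<R/3$ forces $\tilde T\ge2$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:nmfk}}

Here $\hat s=O(s^*)$, so $\hat s\varepsilon\to0$. If $p\ge n$ or
$M\ge\log(n)/(8c_0)$, then $\log(np)=O(M\log p)$ and
$\sqrt{\hat s}\,\varepsilon=O(r_n)$. Otherwise $\varepsilon=O(n^{-1/2}\log n)$,
and for large $n$
\[
 \sqrt{\hat s}\,\varepsilon\le\sqrt\varepsilon\le n^{-1/8}\le e^{-c_0M}.
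\]
In both cases $\xi_0=O(r_n)$. The denominators in $\Delta$ eventually lie in
$[\delta/4,K]$, so $r_n=O(\Delta)$. Also $\Delta\to0$, by the first inequality in
\eqref{eq:drift}, and $\zeta_1\to0$, so $T\ge\zeta_2^2$. Apply Part~(II) with
$\xi=\max\{\xi_0,\Delta\}$, and note that $\gamma^{1/2}/(1-\gamma^{1/4})\ge1$.
\qed

\subsection{Preliminary Lemma}\label{sec:prelim}

\begin{lemma}\label{lem:conc}
Under Assumptions \ref{as:mix} and \ref{as:tail}, there is $K\ge1$, depending only
on $c_1,c_2,\gamma_2$, such that for every $\omega$
\[
 \|f(\omega)\|\le K,\qquad\|f(\omega+1/n)-f(\omega)\|\le K/n,\qquad
 \|\E f_n(\omega)-f(\omega)\|\le b .
\]
If \eqref{eq:growth} holds, then for unit vectors $u,v\in\mathbb C^p$ and
$2\le z\le np$,
\[
 \Prob\Big(|u^\dagger\{f_n(\omega)-\E f_n(\omega)\}v|>K\sqrt{M\log(z)/n}\Big)
 \le6z^{-3}.
\]
\end{lemma}

\begin{proof}
Constants here depend only on $c_1,c_2,\gamma_2$. Let $q\ge2$ and
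$y_j=v_j^\dagger X(t_j)$ for $1\le j\le q$, where the $v_j$ are unit vectors.
Assumption~\ref{as:tail} gives $\|y_j\|_{L^{4q}}\le Cq^{1/\gamma_2}$. With
$h=\max_j\min_{k\ne j}|t_j-t_k|$, we claim that
\begin{equation}\label{eq:isolated}
 |\E\,y_1\cdots y_q|\le(Cq^{1/\gamma_2})^qe^{-c_0h}.
\end{equation}
For $h=0$ this is H\"older's inequality. Otherwise let $j$ attain the maximum, and
let $y_-$ and $y_+$ be the products of the factors before and after time $t_j$.
Since $\E y_j=0$, the expectation equals
$\Cov(y_-,y_jy_+)+\E(y_-)\Cov(y_j,y_+)$. Now apply Lemma~\ref{lem:davydov} and
H\"older's inequality.

The case $q=2$ gives $\|\Gamma(h)\|\le Ce^{-c_0|h|}$. The first three assertions
follow by summation, as
$\E f_n(\omega)=\sum_{|h|\le M}(1-|h|/n)\Gamma(h)e^{-2\pi i\omega h}$.

Next consider tuples $t_1\le\dots\le t_q$ in an interval of $m$ integers, with a
given value of $h$. Cut a tuple at its gaps longer than $h$. Each piece has at
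least two members, so there are at most $q/2$ pieces. Choosing the cuts, the first
time in each piece and the remaining gaps shows that there are at most
$2^qm^{q/2}(h+1)^q$ such tuples. Sum \eqref{eq:isolated} over $h$ and over the
$q!$ orderings, using $\sum_h(h+1)^qe^{-c_0h}\le(Cq)^q$. This gives
\begin{equation}\label{eq:moments}
 \sum_{t_1,\dots,t_q}|\E\,y_1\cdots y_q|\le(Cq^{2+1/\gamma_2})^qm^{q/2},
\end{equation}
where each time ranges over the interval.

Divide $\{1,\dots,n\}$ into $L=\lceil n/M\rceil$ consecutive blocks of length $M$,
the last possibly shorter. Then $u^\dagger f_n(\omega)v=(M/n)\sum_{r=1}^LW_r$,
where
\[
 W_r=\frac1M\sum_{j\in\text{block }r}\ \sum_{\substack{1\le k\le n\\|j-k|\le M}}
 u^\dagger X(j)X(k)^\dagger v\,e^{-2\pi i\omega(j-k)} .
\]
Each $W_r$ involves only block $r$ and its two neighbors. So the sequence $(W_r)$
has mixing coefficients at most $e^{-ch}$, with $c>0$ independent of $M$. For even
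$q$, expand $\E|W_r|^q$ and use \eqref{eq:moments} with $2q$ factors and $m=3M$.
This gives $\|W_r\|_{L^q}\le Cq^{a-1}$, where $a=5+2/\gamma_2$.

By Markov's inequality, the real and imaginary parts of $(W_r-\E W_r)/C$ satisfy
the hypotheses of Lemma~\ref{lem:mpr}. Apply it with $x=C'\sqrt{L\log z}$.
Condition \eqref{eq:growth} gives $L\ge\{\log(np)\}^{2a}$, so for $C'$ large each
part has failure probability at most $3z^{-3}$. Finally,
$(M/n)\sqrt L\le\sqrt{2M/n}$.
\end{proof}

\subsection{Background Definitions and Lemmas}

For two $\sigma$-fields, $\alpha(\mathcal F,\mathcal G)$ is the supremum of
$|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $A\in\mathcal F$ and $B\in\mathcal G$.
It is at most $1/4$. The coefficient $\alpha(h)$ of a sequence is the supremum
over $k$ of this quantity for the $\sigma$-fields generated by the times up to $k$
and the times from $k+h$ on. We write $\Cov(y,y')=\E yy'-\E y\,\E y'$.

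\begin{lemma}[\citealp{davydov}]\label{lem:davydov}
There is an absolute constant $C$ such that, for real or complex $y,y'\in L^4$,
\[
 |\Cov(y,y')|\le C\,\alpha(\sigma(y),\sigma(y'))^{1/2}\|y\|_{L^4}\|y'\|_{L^4}.
\]
\end{lemma}

\begin{lemma}[\citealp{mpr}]\label{lem:mpr}
Let $a>1$ and $c>0$. Let $w_1,w_2,\dots$ be centered real random variables with
$\alpha(h)\le e^{-ch}$ for $h\ge1$ and
$\sup_r\Prob(|w_r|>x)\le\exp(1-x^{1/(a-1)})$ for $x>0$. There is $C=C(a,c)$ such
that, for $L\ge4$ and $x>1$,
\[
 \Prob\Big(\Big|\sum_{r=1}^Lw_r\Big|\ge x\Big)
 \le L\exp(-x^{1/a}/C)+2\exp\{-x^2/(CL)\}.
\]
\end{lemma}

This is their Theorem~1 with Remark~1, which does not require stationarity. Their
variance parameter is bounded in terms of $a$ and $c$ by their Remark~3, and we
have bounded each of their last two terms by $\exp\{-x^2/(CL)\}$.

\section{Counterexamples}\label{app:examples}

This appendix is not used in the proof. Each example has a constant diagonal
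spectral density, satisfies all four assumptions of NMFK with constants
independent of $n$, and has $r_n\to0$. Throughout, the $z_j(k)$ are independent
standard normal variables, $F=f_n(\omega_1)$, $\sigma=\sqrt{M/n}$, and
$\mathbf e_j$ is the $j$th coordinate vector.

\subsection{The Initialization Rate}

Take $d=s^*=1$, $p=n$, $M=\lfloor n^{1/4}\rfloor$ and $X=(2z_1,z_2,0,\dots,0)$.
Then $F$ vanishes outside a $2\times2$ block, which tends to $\diag(4,1)$ in
probability. Given $z_2$, the variable $\Re F_{12}$ is centered normal with
variance $\{8+o_P(1)\}\sigma^2$. So the leading eigenspace of $F$ is at distance of
order at least $\sigma\asymp n^{-3/8}$ from $\cU_1^*$, in probability.

Apply Lemma~\ref{lem:admm} with $F$ itself in the role of $f$, and $B=N=0$. For
large $t$, it places $\cU^{(t)}$ within $O(\varrho)$ of that eigenspace. With the
printed choice $\varrho\asymp\sqrt{\log(n)/n}$, the error is therefore of order at
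least $n^{-3/8}$. The printed Part~(I) asserts that it is $O(\sqrt{\log(n)/n})$.

\subsection{The Growth of the Dimension}

Take $d=s^*=1$, $p=\lceil e^{\sqrt{10n}}/n\rceil$, $M=\lfloor\log n\rfloor$ and
$X_1=2z_1$. Let all other $X_j(k)$ be independent and symmetric, with modulus
$\sqrt{10n}$ with probability $e^{-\sqrt{10n}}$ and zero otherwise. The classical
Bernstein inequality gives Assumption~\ref{as:tail} with $\gamma_2=1$.

With probability tending to $1/e$, exactly one of these variables is nonzero in
the sample. Then $F$ vanishes outside a $2\times2$ block, which tends to
$\diag(4,10)$. Lemma~\ref{lem:admm}, used as before, shows that
$\D(\cU^{(t)},\cU_1^*)=\sqrt2-o_P(1)$ for large $t$, whenever $\varrho\to0$.
So $n\gg\log p$ is not sufficient.

\subsection{Orthonormalizing Before Truncation}

Take $d=s^*=2$, any fixed $\hat s\ge2$, $m=2\hat s+2$, $p=n^6$ and
$M=\lfloor\frac14\log n\rfloor$. Let $a(k)$ be Bernoulli variables with mean $1/n$
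and $u_j(k)$ symmetric signs, all independent of each other and of the $z_j(k)$.
Put $\chi(k)=\prod_{|h|\le M}\{1-a(k+h)\}$ and
\[
 X_1=2z_1,\qquad X_2=2\chi z_2,\qquad X_j=\chi z_j\ \ (3\le j\le m),\qquad
 X_j=au_j/n\ \ (j>m).
\]
This is uniformly sub-Gaussian white noise. Its principal subspace is spanned by
$\mathbf e_1$ and $\mathbf e_2$, and its eigengap tends to $3$. For $h>2M$ we have
$\alpha(h)=0$. Setting to zero the $2M$ variables $a(k)$ nearest a cut makes past
and future independent, and changes the process with probability at most $2M/n$.
Hence $\alpha(h)\le6M/n\le e^{-h}$ for $1\le h\le2M$ and large $n$.

With probability tending to $1/e$, exactly one $a(k)$ with $1-M\le k\le n+M$ is
nonzero, and its time lies in $[1,n]$. Condition on such a sequence $a$. Every row
of $F$ after the $m$th is then, up to sign, the same vector
\[
 n^{-2}(w,0,\dots,0,\pm n^{-1},\dots,\pm n^{-1}),
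\]
with zeros in positions $2,\dots,m$. Here $w$ is a sum of order $M$ values of $X_1$
with phases $1+o(1)$, so $1\le|w|\le M$ with probability tending to one. The
leading $m\times m$ block of $F$ is $\diag(4,4,1,\dots,1)+O_P(\sigma)$. Given
$X_2$, the entries $F_{j2}$ with $j\le m$ and $j\ne2$ are independent centered
Gaussians with variances of order $\sigma^2$. Thus, with probability bounded away
from zero, $1\le|w|\le M$, the $O_P(\sigma)$ term is $O(\sigma)$, and
\[
 |F_{12}|\le\sigma,\qquad|F_{j2}|\ge2\sigma\quad(3\le j\le m).
\]

On this event, suppose that an $\hat s$-sparse iterate $U$ at $\omega_1$ has error
$o(1)$. Choose an orthonormal basis $x,x'$ of its column space such that the last
$p-m$ entries of $Fx$ vanish. This is one linear condition, and it forces
$x_1=O(1/n)$. After a change of phases, $x=\mathbf e_2+o(1)$ and
$x'=\mathbf e_1+o(1)$. Consequently $\|Fx\|\to4$, and
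$(Fx)_j=F_{j2}+o(\sigma)$ for $j=1$ and for every $j\in\{3,\dots,m\}$ outside the
support of $U$. There are at least $\hat s$ indices of the latter kind.

The first $m$ entries of $Fx'$ are bounded, while the others have total norm at
least $n/3$. Gram--Schmidt applied to $Fx,Fx'$ therefore produces a second vector
whose first $m$ entries are $O(1/n)=o(\sigma)$. Row norms do not depend on the
choice of orthonormal basis. So the first row of $\QR(FU)$ has norm at most
$\{1+o(1)\}\sigma/4$, and at least $\hat s$ other rows have norm at least
$\{2-o(1)\}\sigma/4$.

Truncation therefore deletes the first row. The next iterate, if it is defined, is
orthogonal to $\mathbf e_1$ and at distance at least $\sqrt2$ from $\cU_1^*$.
Whatever the initialization, the outputs for $\tilde T$ and $\tilde T+1$ cannot
both be consistent. This contradicts the printed Part~(II), since $\Delta\to0$.

\end{document}
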